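\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\def\ex{\mathrm{E}\,}
\def\ii{\mathrm{i}}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\newenvironment{pf}{\noindent{\bf Proof}\ }{\hfill$\Box$\medskip}

\begin{document}

\title{Estimating the Joint Structural Distribution of\\
Sparse Tables: a Threshold of Sard Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $r$ multinomial samples on a sparse $d$-way table, with parent
densities of H\"older smoothness $s$. We ask when the joint structural
distribution of the cell probabilities can be estimated faster than the parent
densities. We determine its minimax rate in Wasserstein distance for all $d$,
$r$ and $s$. The gain is a power of $\log n$ if $rs<d$, and a power of
$\log\log n$ if $rs=d$ and $s>1$. In all other cases there is no gain. The
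proofs use Poissonization, extrapolation in the group size, and an inequality
related to Sard's theorem on critical values.
\end{abstract}

\section{The joint structural distribution}\label{intro}

Let the cube $[0,1]^d$ be divided into $M=N^d$ congruent cubic cells
$I_1,\dots,I_M$. For $a=1,\dots,r$, let $X_a=(X_{a1},\dots,X_{aM})$ be
independent mult$(n,p_a)$ vectors of cell counts, with
\[
p_{ai}=\int_{I_i}g_a(u)\,du .
\]
The probability densities $g_1,\dots,g_r$ are the {\em parent densities}, and
we write $g=(g_1,\dots,g_r)$. The table is sparse, in the sense that
\begin{equation}\label{sparse}
\liminf_{n\to\infty}M/n>0 .
\end{equation}
The {\em joint structural distribution} $F_M$ is the empirical distribution of
the $M$ vectors $(Mp_{1i},\dots,Mp_{ri})$. For continuous $g$ it converges to
the distribution $F_g$ of $g(U)$, with $U$ uniform on $[0,1]^d$. We measure
errors by the Wasserstein distance
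\[
W(F,F')=\sup\Big\{\int\varphi\,d(F-F'):\ |\varphi(x)-\varphi(y)|\le|x-y|
\mbox{ for all }x,y\in\R^r\Big\},
\]
which we also use for signed measures of mass one. For $r=1$ it is the $L_1$
distance between the distribution functions.

For $d=r=1$, Van Es, Klaassen and Mnatsakanov (2002) estimate $F_g$ by
$F_{\hat g}$, where $\hat g$ is obtained by grouping or by kernel smoothing.
They prove consistency. They also note that the rates of these estimators will
depend on the rate at which $g$ can be estimated, and leave this for further
study. Indeed, $W(F_{\hat g},F_g)\le\int|\hat g-g|$. However, $F_g$ only records
which values $g$ takes and how often. It does not record where they are taken.
So we ask for which tables $F_g$ is easier to estimate than $g$.

Fix $s>0$ and $L>0$, put $\ell=\lceil s\rceil-1$, and define on $[0,1]^d$
\[
\|f\|_s=\sum_{|\alpha|\le\ell}\sup|\partial^\alpha f|
+\sum_{|\alpha|=\ell}\sup_{u\ne v}
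\frac{|\partial^\alpha f(u)-\partial^\alpha f(v)|}{|u-v|^{s-\ell}} .
\]
For vector valued $f$ we take the maximum over the components. Let
$\mathcal G(L)$ be the set of $r$-tuples of densities with $\|g-1\|_s\le L$. The
minimax $L_1$ rate for $g$ is the classical $n^{-s/(2s+d)}$; see Hasminskii and
Ibragimov (1990). For the structural distribution we prove in
Theorem~\ref{thm:main} that
\begin{equation}\label{rate}
\mathcal R_n:=\inf_{\hat F}\sup_{g\in\mathcal G(L)}\ex W(\hat F,F_g)
\ \asymp\ n^{-\frac{s}{2s+d}}\,\Lambda_n^{-\frac{s+d}{2s+d}},
\end{equation}
where
\begin{equation}\label{Lambda}
\Lambda_n=\begin{cases}
\log n&\mbox{if } rs<d,\\
\log\log n&\mbox{if } rs=d \mbox{ and } s>1,\\
1&\mbox{if } rs=d \mbox{ and } s\le1,\mbox{ or if } rs>d.
\end{cases}
\end{equation}
The middle case includes one sample on a two-way table whose parent density has
bounded second derivatives. There the rate is $n^{-1/3}(\log\log n)^{-2/3}$.

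For the structural distribution of one sample see also Khmaladze (1988) and
Klaassen and Mnatsakanov (2000). Up to scaling, $F_M$ is the multi-population
histogram of Raghunathan, Valiant and Zou (2017), who consider unordered cells.
The results closest to (\ref{rate}) are those of Han, Jiao and Weissman (2018)
and of Lepski, Nemirovski and Spokoiny (1999). We compare with them in
Section~\ref{rates}.

Section~\ref{example} constructs the least favourable parent densities and
explains the threshold $rs=d$. The estimator is defined in
Section~\ref{estimators}, and Section~\ref{techniques} collects the tools for
its analysis. The risk bounds are proved in Section~\ref{rates}, and
Section~\ref{discussion} comments on their scope.

Throughout, $c$ and $C$ are positive constants that depend on $d,r,s,L$ only and
may change from line to line. The volume of a set $A$ is $|A|$.

\section{An example}\label{example}

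Suppose that $g$ is constant on each of many small cubes, with values that are
well separated and approximately known. Then each atom of $F_g$ can be traced
back to its cube, and $F_g$ should be as hard to estimate as $g$. Such a
function has many critical values, and Sard's theorem suggests that its
existence depends on the relation between smoothness and dimension.

Put $L_0=\min(L,1)$. We call $g^*\in\mathcal G(L_0/2)$ a {\em staircase} with
side $H$ and step $\Delta$ if it is constant on each of $m$ disjoint cubes
$R_1,\dots,R_m\subset[0,1]^d$ of side $H$, with values $x_1,\dots,x_m$ at mutual
distances at least $\Delta$. Its {\em volume} is $mH^d$.

Parts (i) and (ii) of the next proposition use a finite version of the Cantor
set constructions in the theory of critical values, which go back to Whitney
(1935). Part (iii) uses a map of $\Z^d$ into $\Z^r$ with H\"older exponent
$d/r$. Such maps are due to Stong (1998). We include a construction of the weak
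form that we need.

\begin{prop}\label{prop:stair}
For every integer $J\ge1$ there is a staircase of volume at least $c$ with the
following side and step.
\begin{itemize}
\item[(i)] If $rs>d$, then $2^{-rJ-1}\le H\le2^{-rJ}$ and $\Delta=cH^s$.
\item[(ii)] If $rs=d$ and $s>1$, then $2^{-rJ-1}\le H\le2^{-rJ}$ and
$\Delta=c\,(H/(J+1)^3)^s$.
\item[(iii)] If $rs=d$ and $s\le1$, then $H=3^{-rJ}/2$ and $\Delta=cH^s$.
\end{itemize}
\end{prop}

\begin{pf}
In each case we construct a function $f:[0,1]^d\to\R^r$ and take
\[
g^*=1+\frac{L_0}{4\|f\|_s}\Big(f-\int f\Big)\in\mathcal G(L_0/2).
\]
We use the elementary fact that, for $0<\lambda\le1$,
\begin{equation}\label{scale}
\sup|\partial^\alpha f|\le\lambda^{-|\alpha|}\ \mbox{ for all }
|\alpha|\le\ell+1\quad\Longrightarrow\quad\|f\|_s\le C\lambda^{-s}.
\end{equation}

{\em Parts (i) and (ii).} Let $[0,1]^d$ be the cube of level 0. For
$j=1,\dots,J$, cut each cube of level $j-1$ into $2^{rd}$ congruent cubes and
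label these bijectively by $\{0,\dots,2^d-1\}^r$. Shrink each about its centre
by the factor $1-\eta_j$, where $\eta_j=(J-j+2)^{-2}$. The results are the cubes
of level $j$. Since $\prod_{l\ge2}(1-l^{-2})=1/2$, their side lies between
$2^{-rj-1}$ and $2^{-rj}$, and their total volume is at least $2^{-d}$.

Take smooth cutoff functions supported in the unshrunk cubes. By (\ref{scale})
they give a function $f_j$ that equals the label on each cube of level $j$ and
has $\|f_j\|_s\le C(\eta_j2^{-rj})^{-s}$. Put
\[
f=2^{-rsJ}\sum_{j=1}^J2^{d(J-j)}f_j .
\]
By uniqueness of expansions in base $2^d$, the values of $f$ on the cubes of
level $J$ are distinct points of $2^{-rsJ}\Z^r$. Moreover,
\[
\|f\|_s\le C\sum_{l=0}^{J-1}(l+2)^{2s}\,2^{-(rs-d)l}.
\]
This is at most $C$ in case (i), and at most $C(J+1)^{2s+1}\le C(J+1)^{3s}$ in
case (ii).

{\em Part (iii).} Here $d'=r-d\ge0$. A cube of level $j$ in $\R^{1+d'}$ is now a
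set $3^{-j}(x+[0,1]^{1+d'})$, with address $x=(y,w)\in\Z\times\Z^{d'}$. Its
children are the cubes of level $j+1$ with addresses $3x+\varepsilon$, where
$\varepsilon\in\{0,1,2\}^{1+d'}$ is the digit vector of the child. Its
{\em diagonal} joins the two vertices whose coordinates, multiplied by $3^j$,
are all even and all odd, respectively.

There are two ways in which we replace a diagonal by a path with the same end
points that consists of diagonals of distinct children.

The {\em Peano path} uses all children. It exists by induction on the dimension.
In units of the side of a child, run through the path of one dimension less
forwards, backwards and forwards, while the new coordinate alternates between 0
and 1, then between 1 and 2, and then between 2 and 3.

The {\em straight path} uses three children. They are given by $t=0,1,2$, with
$\varepsilon_l=t$ if $x_l$ is even and $\varepsilon_l=2-t$ if $x_l$ is odd. For
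such a child, $\varepsilon$ is determined by the first coordinate of its address
and the parities of the other coordinates. Indeed, the first coordinate
determines $t$, and $3x_l+\varepsilon_l\equiv x_l+t$ modulo 2.

For each $\iota=1,\dots,d$, start from the diagonal of the unit cube and refine
$dJ$ times. Use Peano paths at the levels $j\equiv\iota$ modulo $d$, and
straight paths at the other levels. This produces a chain of $3^{rJ}$ distinct
cubes, with addresses $(y_\iota(i),w_\iota(i))$, $0\le i<3^{rJ}$. Define
\[
\pi(i_1,\dots,i_d)=\Big(y_1(i_1),\dots,y_d(i_d),\
\sum_{\iota=1}^dw_\iota(i_\iota)\Big)\in\Z^r .
\]
If two indices in one chain differ by at most $3^{rl}$, with $l\le J$, then the
ancestors of the two cubes $dl$ levels up coincide or touch. Hence
\begin{equation}\label{piholder}
|\pi(i)-\pi(i')|\le C|i-i'|^{d/r}=C|i-i'|^s .
\end{equation}

Suppose that we know $\pi(i)$ and the parities of the coordinates of all
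$w_\iota(i_\iota)$. At the last level all chains but one use straight paths, so
their digit vectors are determined. The remaining digit vector follows from
$\pi(i)$ modulo 3. We then know the first coordinates, the sum of the $w$'s and
the parities for the $d$ parent cubes, and can repeat the argument. This
recovers $i$. So $\pi$ takes each value at most $2^{dd'}$ times.

Extend $\pi$ to $\Z^d$ by its value at the nearest point of its domain. Let
$\beta\ge0$ be a smooth function, supported in $[-1/4,5/4]^d$, whose integer
translates sum to one. By (\ref{piholder}), $\Pi(x)=\sum_i\pi(i)\beta(x-i)$ has
Lipschitz constant at most $C$ and lies within $C$ of $\pi(\lfloor x\rfloor)$.
Therefore $|\Pi(x)-\Pi(x')|\le C|x-x'|^s$, and $f(u)=3^{-dJ}\Pi(3^{rJ}u)$ has
$\|f\|_s\le C$. On the cube $3^{-rJ}(i+[1/4,3/4]^d)$ it equals $3^{-dJ}\pi(i)$.
Keeping one such cube for each value of $\pi$ completes the proof.
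\end{pf}

In case (ii) the step falls short of $H^s$ by a power of $\log(1/H)$. This loss
is the source of the iterated logarithm in (\ref{rate}).
Proposition~\ref{prop:sard} is the matching statement for arbitrary $g$.

\section{Estimators based on grouping and extrapolation}\label{estimators}

\subsection{Grouping}

Let $h$ be a negative power of 2 with $Nh\ge4(\ell+1)$. Divide each axis at the
points $N^{-1}\lfloor Njh/(\ell+1)\rfloor$, $j=0,\dots,(\ell+1)/h$. The lengths
of the resulting intervals lie between $3/4$ and $5/4$ times $h/(\ell+1)$.
Products of these intervals are unions of cells, and we call them groups.
Joining $\ell+1$ consecutive intervals on each axis, we collect the groups into
blocks of $(\ell+1)^d$.

On each block there is a unique polynomial, of degree at most $\ell$ in each
variable, with prescribed integrals over the groups. For $d=1$ it is the
derivative of the Lagrange interpolant of the cumulative integrals, and for
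$d>1$ one takes tensor products. If the prescribed integrals are those of $g_a$,
then its value at $u$ has the form $\sum_iK_h(u,i)p_{ai}$. The weights are real,
do not depend on $g$, and satisfy
\begin{equation}\label{kernel}
|K_h(u,i)|\le Ch^{-d},\qquad
K_h(u,i)=0\ \mbox{ unless }\ I_i\subset u+[-2h,2h]^d .
\end{equation}
Polynomials of degree $\ell$ are reproduced, so Taylor's formula and
(\ref{kernel}) give
\begin{equation}\label{approx}
\Big|\sum_iK_h(u,i)p_{ai}-g_a(u)\Big|\le Ch^s .
\end{equation}
Substituting $X_{ai}/n$ for $p_{ai}$ gives an estimator $\hat g$ with $L_1$ risk
at most $C(h^s+(nh^d)^{-1/2})$. For $d=r=1$ and $\ell=0$, $F_{\hat g}$ is the
grouped cells estimator of Klaassen and Mnatsakanov (2000).

\subsection{An extrapolation estimator}\label{extrap}

Large groups give a small variance and small groups a small bias. We connect the
two by a complex parameter $z$. Let $\Lambda\ge1$, put
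\[
b=h^s/\Lambda,\qquad l_*=\lceil s^{-1}\log_2\Lambda\rceil,
\]
and assume
\begin{equation}\label{tuning}
nh^{2s+d}\ge\Lambda,\qquad N2^{-l_*}h\ge4(\ell+1).
\end{equation}
Define
\[
\mathcal K_z=K_h+\sum_{l=1}^{l_*}z^l\,(K_{2^{-l}h}-K_{2^{1-l}h}),\qquad
G_z(u)=\Big(\sum_i\mathcal K_z(u,i)p_{ai}\Big)_{a=1}^r .
\]
The weights $\mathcal K_z$ have the support property in (\ref{kernel}). Put
$\rho_0=2^{-d-1}$ and $\rho_1=2^{s/2}$. Summing geometric series, we obtain from
(\ref{kernel}) and (\ref{approx})
\begin{align}
|\mathcal K_z(u,i)|&\le Ch^{-d}&&\mbox{for }|z|\le\rho_0,\label{small}\\
|G_z(u)-g(u)|&\le Ch^s=C\Lambda b&&\mbox{for }|z|\le\rho_1,\label{large}\\
|G_z(u)-g(u)|&\le C(2^{-l_*}h)^s\le Cb&&\mbox{for }z=1.\label{one}
\end{align}
We shall estimate $\exp(\ii t\cdot G_z(u))$ without bias for small $z$, and
extrapolate to $z=1$ by means of
\[
\mathcal T_kf=\sum_{j=0}^kf^{(j)}(0)/j!\,.
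\]
We take $k=\lceil C_*\Lambda\rceil$, where the constant $C_*$ is fixed in the
proof of Theorem~\ref{thm:upper}.

Put $\nu=n/2$, and let $Y_{ai}$ be independent Poisson$(\nu p_{ai})$ counts.
Section~\ref{poisson} explains how they are obtained from the data. For
$t\in\mathbb C^r$ define
\[
P_u(t,z)=\prod_{a=1}^r\prod_{i=1}^M
\Big(1+\frac{\ii t_a\mathcal K_z(u,i)}{\nu}\Big)^{Y_{ai}},\qquad
A_u(t)=\mathcal T_kP_u(t,\cdot).
\]
Fix a probability density $\phi$ on $\R^r$ whose characteristic function $\chi$
is real, infinitely differentiable and supported in $[-1,1]^r$. A normalized
self-convolution of a smooth even bump function is such a $\chi$. Let $\tilde F$
be the signed measure with density
\begin{equation}\label{ftilde}
\tilde f(x)=\frac1{(2\pi)^r}\int_{\R^r}e^{-\ii t\cdot x}\chi(bt)
\int_{[0,1]^d}A_u(t)\,du\,dt .
\end{equation}
Here $A_u$ is a polynomial in $\ii t$ with real coefficients and $A_u(0)=1$. So
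$\tilde f$ is real and rapidly decreasing, and has integral one. The Fourier
cutoff is that of deconvolution kernel estimators; see Stefanski and Carroll
(1990). Unbiased estimation of trigonometric approximations was used by Lepski,
Nemirovski and Spokoiny (1999).

Finally, fix a sequence that is $W$-dense among the probability distributions on
$[0,1+L]^r$. Our estimator $\hat F$ is the first member of the sequence whose
distance to $\tilde F$ is within $b$ of the infimum. Then
\begin{equation}\label{project}
W(\hat F,F_g)\le2W(\tilde F,F_g)+b .
\end{equation}

\section{Auxiliary techniques}\label{techniques}

We need two moment identities, a way to pass from characteristic functions to
$W$, and a bound on how well a smooth map can separate small cubes.

\subsection{Poissonization}\label{poisson}

Draw independent Poisson$(\nu)$ variables $n_1,\dots,n_r$. Put the observations
of sample $a$ in random order, regard them as the start of an infinite i.i.d.\
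sequence, and let $Y_{ai}$ be the cell counts of the first $n_a$ terms. These
counts have the required distribution. They are observable unless some $n_a$
exceeds $n$, which has probability at most $re^{-cn}$. On that event we let
$\hat F$ be the point mass at $(1,\dots,1)$. This adds at most $Ce^{-cn}$ to the
risk.

For complex numbers $w_{ai}$, the generating function of the Poisson
distribution gives
\begin{align}
\ex\prod(1+w_{ai})^{Y_{ai}}&=\exp\Big(\nu\sum p_{ai}w_{ai}\Big),\label{mom1}\\
\ex\Big|\prod(1+w_{ai})^{Y_{ai}}\Big|^2&=
\Big|\exp\Big(\nu\sum p_{ai}w_{ai}\Big)\Big|^2
\exp\Big(\nu\sum p_{ai}|w_{ai}|^2\Big).\label{mom2}
\end{align}
The second identity follows from the first, since
$|1+w|^2=1+2\,\mathrm{Re}\,w+|w|^2$.

\subsection{Characteristic functions and the Wasserstein distance}

If two densities differ by the divergence of a smooth, rapidly decreasing vector
field $V$, then integration by parts bounds their distance $W$ by $\int|V|$. The
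next proposition provides such a field. Let $\T$ be the torus
$\{\zeta\in\mathbb C^r:|\zeta_a|=2/b\mbox{ for all }a\}$, with uniform
probability measure $d\zeta$. Put
\[
w_b(y)=b^{1-r}(1+|y|/b)^{-r-1},\qquad\mbox{so that }\int_{\R^r}w_b=Cb .
\]

\begin{prop}\label{prop:field}
There is a function $\Gamma:\R^r\times\T\to\mathbb C^r$ with
$|\Gamma(y,\zeta)|\le Cw_b(y)$ such that the following holds. For every entire
function $D$ on $\mathbb C^r$ with $D(0)=0$, the field
$V(y)=\int_\T\Gamma(y,\zeta)D(\zeta)\,d\zeta$ is smooth and rapidly decreasing,
and
\[
\mathrm{div}\,V(y)=\frac1{(2\pi)^r}\int_{\R^r}e^{-\ii t\cdot y}\chi(bt)D(t)\,dt .
\]
\end{prop}

\begin{pf}
By scaling we may take $b=1$. For $t\in[-1,1]^r$, Cauchy's formula and $D(0)=0$
give
\[
D(t)=\int_\T\Big\{\prod_{a=1}^r(1-t_a/\zeta_a)^{-1}-1\Big\}D(\zeta)\,d\zeta
=\sum_{a=1}^rt_a\int_\T\gamma_a(t,\zeta)D(\zeta)\,d\zeta ,
\]
where $\gamma_a(t,\zeta)=\zeta_a^{-1}\prod_{a'\le a}(1-t_{a'}/\zeta_{a'})^{-1}$.
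Define
\[
\Gamma_a(y,\zeta)=\frac{\ii}{(2\pi)^r}\int e^{-\ii t\cdot y}
\chi(t)\gamma_a(t,\zeta)\,dt .
\]
Every derivative of $\chi\gamma_a$ with respect to $t$ is bounded uniformly in
$\zeta\in\T$. So $\Gamma$ and its derivatives in $y$ decrease rapidly, uniformly
in $\zeta$. Differentiation under the integral gives the identity.
\end{pf}

\subsection{An inequality of Sard type}

Let $h=2^{-J}$. From now on $Q$ ranges over the dyadic cubes of side $h$ in
$[0,1]^d$, and $B$ over the half-open boxes of the grid of mesh $h^s$ in $\R^r$.
Define
\[
v_{QB}=|Q\cap g^{-1}(B)|,\qquad
S_h(g)=\sum_B\Big(\sum_Qv_{QB}^2\Big)^{1/2}.
\]
We always have $S_h(g)\le1$. The quantity is small if a typical box receives its
mass from many different cubes, so that their independent errors average out.

Sard's (1942) theorem has an entropy version, due to Yomdin (1983). Bates (1993)
showed that the theorem remains true if the highest derivative is merely
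bounded. Part (ii) below is a quantitative statement at such a borderline.

\begin{prop}\label{prop:sard}
Let $g\in\mathcal G(L)$ and $J\ge1$.
\begin{itemize}
\item[(i)] We have $S_h(g)\le Ch^{(d-rs)/2}$.
\item[(ii)] If $rs=d$ and $s>1$, then $S_h(g)\le CJ^{-\sigma r/(4d)}$, where
$\sigma=\min(1,s-1)$.
\end{itemize}
\end{prop}

\begin{pf}
For a union $A$ of cubes $Q$, define $S(A)$ like $S_h(g)$, with the inner sum
restricted to $Q\subset A$. Then $S$ is subadditive and $S(A)\le|A|$. Let
$\mathcal N(A)$ be the number of boxes that meet $g(A)$. The Cauchy--Schwarz
inequality and the boundedness of $g$ give
\begin{equation}\label{CS}
S(A)^2\le\mathcal N(A)\,|A|\max_{Q\subset A,\,B}v_{QB},\qquad
\mathcal N(A)\le Ch^{-rs}.
\end{equation}
Since $v_{QB}\le h^d$, this proves (i).

For (ii) we may assume that $J$ is large. Let $R$ be a closed dyadic cube of
side $H$, and let $\lambda_R$ be the maximum of $|\partial_jg_a|$ over $R$ and
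over all $j$ and $a$. Every $f=\partial_jg_a$ satisfies
\begin{equation}\label{modulus}
|f(u)-f(v)|\le C_2(\lambda_R+H^{s-1})\,(|u-v|_\infty/H)^\sigma,\qquad u,v\in R.
\end{equation}
For $s\le2$ this follows from the H\"older condition. For $s>2$, the Taylor
polynomial of $f$ of degree $\ell-1\ge1$ at any point $u\in R$ is bounded on $R$
by $\lambda_R+CH^{s-1}$. By equivalence of norms on polynomials, its gradient at
$u$, which is $\nabla f(u)$, is bounded by $C(\lambda_R+H^{s-1})/H$. This gives
(\ref{modulus}).

Put
\[
p=\Big\lceil\frac{\log_2J}{2d}\Big\rceil,\qquad
\kappa=2^{-p}\asymp J^{-1/(2d)},\qquad\eta=4C_2\kappa^\sigma .
\]
For large $J$ we have $h^{s/2}\le\eta\le1$. Call $R$ {\em flat} if
$\lambda_R\le\eta H^{s-1}$. If $R$ is not flat, cut it into $\kappa^{-d}$ cubes
of side $\kappa H$. Choose one that contains a point where some
$f=\partial_jg_a$ has $|f|=\lambda_R$, and call it {\em steep}. By
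(\ref{modulus}), $f$ varies on this cube by at most
$2C_2\eta^{-1}\lambda_R\kappa^\sigma=\lambda_R/2$. So
\begin{equation}\label{steep}
|\partial_jg_a|\ge\tfrac12\eta H^{s-1}\quad\mbox{throughout the steep cube.}
\end{equation}

Start with $[0,1]^d$ as the only active cube, and perform
$m=\lfloor J/(2p)\rfloor$ rounds. In each round the flat active cubes are set
aside. Every other active cube is cut as above, its steep cube is set aside, and
its remaining pieces are active in the next round. All cubes that occur have
side at least $2^{-pm}\ge h^{1/2}$. We end with a partition of $[0,1]^d$ into
flat, steep and active cubes, and we bound $S$ on each of the three parts.

On a flat cube $R$ of side $H$, each $g_a$ varies by at most $d\eta H^s$. Since
$\eta(H/h)^s\ge1$ and $rs=d$,
\[
\mathcal N(R)\le(2+d\eta(H/h)^s)^r\le C\eta^r(H/h)^d .
\]
By (\ref{CS}), $S(R)\le C\eta^{r/2}|R|$. So the flat cubes together contribute
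at most $C\eta^{r/2}\le CJ^{-\sigma r/(4d)}$.

Let $Q$ lie in a steep cube. By (\ref{steep}), some $g_a$ is monotone along all
segments in $Q$ of one coordinate direction, with slope at least
$\eta h^{(s-1)/2}/2$ in absolute value. Fubini's theorem gives
\[
v_{QB}\le h^{d-1}\,\frac{2h^s}{\eta h^{(s-1)/2}}=2\eta^{-1}h^{d+(s-1)/2}.
\]
By (\ref{CS}), the union of all steep cubes contributes at most
$C\eta^{-1/2}h^{(s-1)/4}$. This is exponentially small in $J$, because $s>1$.

The cubes that are still active contribute at most their volume. This is at most
$(1-\kappa^d)^m\le\exp(-c\sqrt J/\log J)$. Adding the three bounds proves (ii).
\end{pf}

\section{Rates of convergence}\label{rates}

\subsection{The extrapolation estimator}

For $d=r=1$ and a smooth, strictly monotone parent density, Van Es and Kolios
(2002) bound the pointwise mean squared error of the grouped cells estimator by
$O(n^{-2/5})$. For one sample on $m$ unordered cells, Han, Jiao and Weissman
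(2018) obtain the minimax rate $\sqrt{m/(n\log n)}$ in $W$, when
$n^{1/3+\epsilon}\le m\lesssim n\log n$. They locate the end of this logarithmic
gain at $m=n^{1/3}$, up to factors $n^\epsilon$.

If $r=1$, $s\le1$ and $s<d$, their estimator applied to grouped counts has risk
$O((n\log n)^{-s/(2s+d)})$. For $d=1$ this is also the upper bound of Lepski,
Nemirovski and Spokoiny (1999) for the $L_1$ norm of a signal in white noise.
Han, Jiao and Mukherjee (2017) show that the latter bound is sharp over Besov
balls with finite integrability index. The rate (\ref{rate}) is smaller by a
factor $(\log n)^{d/(2s+d)}$. This comes from the extrapolation, which uses the
uniform bound (\ref{large}).

\begin{thm}\label{thm:upper}
There is a constant $C_1$ such that, under (\ref{tuning}), the estimator of
Section~\ref{extrap} satisfies
\[
\ex W(\hat F,F_g)\le C\,\frac{h^s}{\Lambda}\Big(1+e^{C_1\Lambda}S_h(g)\Big)
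+Ce^{-cn}
\]
for all $g\in\mathcal G(L)$.
\end{thm}

\begin{pf}
By (\ref{project}) and Section~\ref{poisson} it suffices to bound
$\ex W(\tilde F,F_g)$ for the Poisson counts. Define
\[
D_u(t)=e^{-\ii t\cdot g(u)}A_u(t)-1 .
\]
This is an entire function with $D_u(0)=0$. We first show that
\begin{equation}\label{Dbounds}
|\ex D_u(t)|\le C,\qquad\ex|D_u(t)|^2\le e^{C\Lambda},\qquad t\in\T .
\end{equation}
For an entire function $f$ of $z$, Cauchy's formula for the Taylor coefficients
gives
\begin{align}
|\mathcal T_kf|&\le2\rho_0^{-k}\int_0^1|f(\rho_0e^{2\pi\ii\theta})|\,d\theta,
\label{T1}\\
|f(1)-\mathcal T_kf|&\le C\rho_1^{-k}\max_{|z|=\rho_1}|f(z)|.\label{T2}
\end{align}
Fix $t\in\T$, and let $f(z)=\exp\{\ii t\cdot(G_z(u)-g(u))\}$. By (\ref{large})
there is a constant $C_0$, not depending on $k$, with $|f(z)|\le e^{C_0\Lambda}$
for $|z|\le\rho_1$. By (\ref{one}), $|f(1)|\le C$. We choose
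$C_*=C_0/\log\rho_1$. Then (\ref{T2}) yields $|\mathcal T_kf|\le C$.

For $|z|=\rho_0$, the bound (\ref{small}), the support property and the
boundedness of $g$ give $\sum_ip_{ai}|\mathcal K_z(u,i)|^2\le Ch^{-d}$. By
(\ref{mom2}) and (\ref{tuning}),
\[
\ex|e^{-\ii t\cdot g(u)}P_u(t,z)|^2\le|f(z)|^2\exp\Big(\frac C{nh^db^2}\Big)
=|f(z)|^2\exp\Big(\frac{C\Lambda^2}{nh^{2s+d}}\Big)\le e^{C\Lambda}.
\]
Together with (\ref{T1}) and $k\le C\Lambda$, this proves the second bound in
(\ref{Dbounds}). It also allows us to interchange $\mathcal T_k$ and the
expectation. So (\ref{mom1}) gives $\ex D_u(t)=\mathcal T_kf-1$, which proves
the first bound.

Let $V_u$ be the field that Proposition~\ref{prop:field} assigns to $D_u$. By
(\ref{Dbounds}),
\begin{equation}\label{Vbounds}
|\ex V_u(y)|\le Cw_b(y),\qquad(\ex|V_u(y)|^2)^{1/2}\le e^{C\Lambda}w_b(y).
\end{equation}
Let $f_b$ be the density of $g(U)+b\xi$, where $\xi$ has density $\phi$ and is
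independent of $U$. It is given by (\ref{ftilde}) with $e^{\ii t\cdot g(u)}$ in
place of $A_u(t)$. Consequently
\[
\tilde f-f_b=\mathrm{div}\,\mathcal V,\qquad
\mathcal V=\sum_Q\mathcal V_Q,\qquad
\mathcal V_Q(x)=\int_QV_u(x-g(u))\,du ,
\]
and $W(\tilde F,F_g)\le b\,\ex|\xi|+\int|\mathcal V|$. By (\ref{Vbounds}),
$\int|\ex\mathcal V|\le Cb$.

It remains to bound the fluctuation of $\mathcal V$. The field $\mathcal V_Q$
depends only on the counts of cells inside $Q+[-2h,2h]^d$. So it is independent
of $\mathcal V_{Q'}$ for all but $C$ cubes $Q'$, and
\[
\ex|\mathcal V(x)-\ex\mathcal V(x)|^2\le C\sum_Q\ex|\mathcal V_Q(x)|^2 .
\]
Let $x_B$ be the centre of $B$. If $g(u)\in B$, then $|g(u)-x_B|\le C\Lambda b$,
and hence $w_b(x-g(u))\le(C\Lambda)^{r+1}w_b(x-x_B)$. Using (\ref{Vbounds}) and
applying Minkowski's inequality twice, we get
\begin{align*}
\ex|\mathcal V(x)-\ex\mathcal V(x)|
&\le e^{C\Lambda}\Big\{\sum_Q\Big(\sum_Bv_{QB}\,w_b(x-x_B)\Big)^2\Big\}^{1/2}\\
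&\le e^{C\Lambda}\sum_Bw_b(x-x_B)\Big(\sum_Qv_{QB}^2\Big)^{1/2}.
\end{align*}
The integral of the right hand side over $x$ is at most
$Cb\,e^{C\Lambda}S_h(g)$.
\end{pf}

\subsection{A lower bound}

Priors with matching moments were used for nonsmooth functionals by Lepski,
Nemirovski and Spokoiny (1999) and by Cai and Low (2011), and for sorted
probabilities by Han, Jiao and Weissman (2018). We need the following
consequence of Bernstein's theorem on the approximation of $|\theta|$; see Cai
and Low (2011), Lemma~1. There is an absolute constant $c_0>0$ such that, for
every $k\ge1$, there are probability measures $\mu_0$ and $\mu_1$ on $[-1,1]$
that have the same first $k$ moments and satisfy
\begin{equation}\label{bernstein}
z_1-z_0\ge c_0/k,\qquad\mbox{where }z_\omega=\int|\theta|\,d\mu_\omega(\theta).
\end{equation}
We place one such testing problem on each cube of a staircase.

\begin{thm}\label{thm:lower}
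For every $c_1>0$ there are $q_0\ge2$ and $c'>0$, depending only on
$c_1,d,r,s,L$, with the following property. Let $q\ge q_0$ be an integer.
Suppose that there is a staircase with side $H=qh$, step $c_1h^s$ and volume at
least $c_1$, and that $nh^{2s+d}\le\log q$. Then
\[
\mathcal R_n\ge c'\,h^s/\log q .
\]
\end{thm}

\begin{pf}
Let $g^*$ be the staircase. Cut each $R_j$ into $T=q^d$ cubes of side $h$. In
this proof $Q$ ranges over these cubes. Fix a smooth function $\psi\ne0$,
supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_Q$ be its
copy on $Q$ under translation and dilation of the argument. For
$\theta_Q\in[-1,1]$ put
\[
g^\theta=g^*+\Big(\delta\sum_Q\theta_Q\psi_Q,\,0,\dots,0\Big),\qquad
\delta=c_2h^s .
\]
By (\ref{scale}) we can fix $c_2\le\min(c_1/2,e^{-3})$ so small that every
$g^\theta$ belongs to $\mathcal G(L_0)$.

Take $k=\lceil\log T\rceil$ in (\ref{bernstein}). Let $\omega_1,\dots,\omega_m$
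be independent and uniform on $\{0,1\}$. Given these, let the $\theta_Q$ be
independent, with distribution $\mu_{\omega_j}$ for $Q\subset R_j$. We bound the
Bayes risk from below. In doing so we may allow the estimator to use the exact
positions of $n$ independent observations from each $g^\theta_a$.

The functions $\tau_j(x)=(\delta-|x-x_j|)_+$ are positive on disjoint balls, so
every sum $\sum_j\pm\tau_j$ has Lipschitz constant one. Outside $R_j$ we have
$\tau_j(g^\theta)=\tau_j(g^*)$. Therefore
\[
\int\tau_j\,d(F_{g^*}-F_{g^\theta})=\delta H^d\|\psi\|_{L_1}Z_j,\qquad
Z_j=\frac1T\sum_{Q\subset R_j}|\theta_Q| .
\]
Given an estimator $\hat F$, define $\hat Z_j$ by the first of these equations,
with $\hat F$ in place of $F_{g^\theta}$. Then
\begin{equation}\label{assouad}
W(\hat F,F_{g^\theta})\ge\delta H^d\|\psi\|_{L_1}\sum_{j=1}^m|\hat Z_j-Z_j| .
\end{equation}
Let $\mathrm{TV}_j$ be the total variation distance between the distributions of
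the data given $\omega_j=0$ and given $\omega_j=1$. Since
$\ex|Z_j-z_{\omega_j}|\le T^{-1/2}$, the usual two point bound gives
\begin{equation}\label{twopoint}
\ex|\hat Z_j-Z_j|\ge\frac{c_0}{2k}(1-\mathrm{TV}_j)-T^{-1/2}.
\end{equation}

To bound $\mathrm{TV}_j$, condition on the samples $2,\dots,r$, on which points
of the first sample fall in which cube $Q$, and on the positions of its points
outside these cubes. The distribution of this information does not depend on
$\theta$, because $\int\psi=0$. In particular, the number $n_Q$ of points in
$Q\subset R_j$ is binomial$(n,x_{j1}h^d)$, where $x_{j1}\ge1/2$ is the first
coordinate of $x_j$.

Given this information and $\omega_j$, the configurations in the cubes
$Q\subset R_j$ are independent of each other and of the remaining data. The
distribution of the remaining data does not depend on $\omega_j$. The rescaled
positions in $Q$ have density
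\[
\int\prod_{i=1}^{n_Q}(1+\theta\epsilon\psi(v_i))\,d\mu_{\omega_j}(\theta),
\qquad\epsilon=\delta/x_{j1}.
\]
Expand the product. The terms that belong to different subsets of
$\{1,\dots,n_Q\}$ are orthogonal, and the first $k$ moments of $\mu_0$ and
$\mu_1$ agree. So the squared $L_2$ distance between the two densities is at
most $4\sum_{l>k}\binom{n_Q}l\epsilon^{2l}$. Moreover,
$\ex\binom{n_Q}l\epsilon^{2l}\le\lambda^l/l!$, where
\[
\lambda=nx_{j1}h^d\epsilon^2\le2c_2^2\,nh^{2s+d}\le e^{-5}k .
\]
Summing over the $T$ cubes and using $l!\ge(l/e)^l$, we obtain
\[
\mathrm{TV}_j\le T\Big(\sum_{l>k}\frac{\lambda^l}{l!}\Big)^{1/2}
\le T\Big(\sum_{l>k}e^{-4l}\Big)^{1/2}\le Te^{-2k}\le\frac1T .
\]
If $q_0$ is large, the right hand side of (\ref{twopoint}) is therefore at least
$c_0/(4k)$. Since $mH^d\ge c_1$ and $k\le C\log q$, the theorem follows from
(\ref{assouad}).
\end{pf}

\subsection{The minimax rate}

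\begin{thm}\label{thm:main}
Let $d,r\ge1$ be integers, let $s,L>0$, and assume (\ref{sparse}). With
$\Lambda_n$ as in (\ref{Lambda}), we have for all sufficiently large $n$
\[
\frac c{\Lambda_n}\Big(\frac{\Lambda_n}n\Big)^{s/(2s+d)}\le\mathcal R_n\le
\frac C{\Lambda_n}\Big(\frac{\Lambda_n}n\Big)^{s/(2s+d)}.
\]
\end{thm}

\begin{pf}
For the upper bound take $\Lambda=\max(1,\epsilon\Lambda_n)$, with
$0<\epsilon\le1$ to be chosen. Let $h=2^{-J}$ be the smallest power of 2 with
$nh^{2s+d}\ge\Lambda$. Then $J\asymp\log n$. By (\ref{sparse}), $Nh$ grows at
least like a power of $n$, so (\ref{tuning}) holds for large $n$.
Proposition~\ref{prop:sard} gives $S_h(g)\le Cn^{-c}$ in the first case of
(\ref{Lambda}), and $S_h(g)\le C(\log n)^{-c}$ in the second, with constants
that do not depend on $\epsilon$. In the third case $\Lambda=1$ and
$S_h(g)\le1$. So for small $\epsilon$ we have $e^{C_1\Lambda}S_h(g)\le C$ in all
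cases, uniformly over $\mathcal G(L)$. Theorem~\ref{thm:upper} now gives the
upper bound. As $W$ is convex in its first argument, the randomization in
Section~\ref{poisson} can be removed by averaging $\hat F$ given the counts.

For the lower bound we apply Theorem~\ref{thm:lower}. It suffices to find a
staircase and an integer $q$ that satisfy its conditions, with
$nh^{2s+d}\asymp\log q\asymp\Lambda_n$.

In the first case of (\ref{Lambda}) take $g^*=1$, with $m=1$ and $H=1$. The
condition on the step is then void. For $q$ take the smallest integer with
$q^{2s+d}\log q\ge n$.

In the second case take the staircase of Proposition~\ref{prop:stair}(ii), with
$q=(J+1)^3$ and $h=H/q$. Let $J$ be the smallest integer for which
$nh^{2s+d}\le\log q$. Then $J\asymp\log n$ and $\log q\asymp\log\log n$. The
values of $h$ for consecutive $J$ have bounded ratio, so
$nh^{2s+d}\asymp\log q$.

In the third case take $q=q_0$ and the staircase of
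Proposition~\ref{prop:stair}(i) or (iii), with $J$ chosen in the same way.
\end{pf}

\section{Discussion}\label{discussion}

In the third case of (\ref{Lambda}), the structural distribution of a rate
optimal estimator of $g$ is itself rate optimal. For every $s$ and $d$ this case
occurs once enough samples are considered jointly. On a one-way table with
$1/2\le s<1$, for instance, each of two marginal structural distributions can be
estimated faster than its parent density, but the joint one cannot.

At the threshold $rs=d$ the number of groups is about $n^{r/(r+2)}$. For $r=1$
this is the value $n^{1/3}$ found by Han, Jiao and Weissman (2018) for unordered
cells. The number of groups does not determine the rate there, however. The
cases $s=d=1$ and $s=d=2$ both lead to about $n^{1/3}$ groups, yet their rates
are $n^{-1/3}$ and $n^{-1/3}(\log\log n)^{-2/3}$. A Lipschitz function on an
interval can give all groups well separated values. By
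Proposition~\ref{prop:sard}, a function on a square with bounded second
derivatives cannot.

We have taken the limit $F_g$ as the target. Since
$W(F_M,F_g)\le CN^{-\min(s,1)}$, Theorem~\ref{thm:main} holds for $F_M$ as well
whenever this bound is of smaller order than the rate. Under (\ref{sparse}) that
is always so if $d\le2$ or $s\le1$.

The estimator needs $s$ and $L$, and we have not studied a data driven choice of
its parameters. Our constants are far from optimal, so the results do not show
at which sample sizes extrapolation begins to improve on grouping.

\bigskip

\noindent{\bf\Large References}

\begin{description}

\item Bates, S.M. (1993), Toward a precise smoothness hypothesis in Sard's
theorem, {\em Proc. Amer. Math. Soc.}, 117, 279--283.

\item Cai, T.T. and M.G. Low (2011), Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional,
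{\em Ann. Statist.}, 39, 1012--1041.

\item Van Es, B., Klaassen, C.A.J. and R.M. Mnatsakanov (2002), Estimating the
structural distribution function of cell probabilities, arXiv:math/0210425.

\item Van Es, B. and S. Kolios (2002), Estimating a structural distribution
function by grouping, arXiv:math/0203080.

\item Han, Y., Jiao, J. and R. Mukherjee (2017), On estimation of $L_r$-norms in
Gaussian white noise models, arXiv:1710.03863.

\item Han, Y., Jiao, J. and T. Weissman (2018), Local moment matching: a unified
methodology for symmetric functional estimation and distribution estimation
under Wasserstein distance, arXiv:1802.08405.

\item Hasminskii, R. and I. Ibragimov (1990), On density estimation in the view
of Kolmogorov's ideas in approximation theory, {\em Ann. Statist.}, 18,
999--1010.

\item Khmaladze, E.V. (1988), The statistical analysis of a large number of rare
events, Report MS-R8804, CWI, Amsterdam.

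\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000), Consistent estimation of the
structural distribution function, {\em Scand. J. Statist.}, 27, 733--746.

\item Lepski, O., Nemirovski, A. and V. Spokoiny (1999), On estimation of the
$L_r$ norm of a regression function, {\em Probab. Theory Related Fields}, 113,
221--253.

\item Raghunathan, A., Valiant, G. and J. Zou (2017), Estimating the unseen from
multiple populations, arXiv:1707.03854.

\item Sard, A. (1942), The measure of the critical values of differentiable
maps, {\em Bull. Amer. Math. Soc.}, 48, 883--890.

\item Stefanski, L.A. and R.J. Carroll (1990), Deconvoluting kernel density
estimators, {\em Statistics}, 21, 169--184.

\item Stong, R. (1998), Mapping $\Z^r$ into $\Z^s$ with maximal contraction,
{\em Discrete Comput. Geom.}, 20, 131--138.

\item Whitney, H. (1935), A function not constant on a connected set of critical
points, {\em Duke Math. J.}, 1, 514--517.

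\item Yomdin, Y. (1983), The geometry of critical and near-critical values of
differentiable mappings, {\em Math. Ann.}, 264, 495--515.

\end{description}

\end{document}
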